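# Exact Projection and Optimal Transport for Score-Based Generative Models on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of score-based generative models on manifolds expand the score around the nearest-point projection, but they do not say whether the sampler ever ends at that point. We consider a positive $C^2$ density on a closed connected $d$-dimensional submanifold of $\mathbb R^D$, and start the exact probability-flow sampler at any one noise level, pure noise included. We prove that the sampler is an optimal transport map if and only if the density is constant and the manifold has constant principal curvatures. In that case it is the projection at every noise level. In every other case it misses the projection by exactly order $\sigma^{j+2}$ in $L^2$ as the noise $\sigma$ tends to zero, with an explicit constant and an explicit $j\le d$. The classification includes rotation groups, Stiefel manifolds and flag manifolds. It gives examples in which the complete flow is optimal although its partial flows are not all optimal. The main tool is a projection-centered Laplace expansion far from the data, where it is valid at every noise level.

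## 1 Introduction

Score-based generative models (SGMs) can be sampled deterministically by integrating the probability-flow ODE from noise to data [2, 3]. When the data lie on a manifold $M\subset\mathbb R^D$, the score pulls a noisy point toward $M$ and also moves it along $M$. Fu, Suzuki, Lee and Nitanda [1] separate these effects in their small-noise network. It first computes the projection center $\Pi_M(x/m_t)$. It then adds corrections obtained from "de-Gaussianized" integrals, in which the normal Gaussian factor has been removed.

This paper asks when the net tangential correction is zero: *for which manifolds and densities is the projection center already the output of the sampler?* A nearest-point projection is always an optimal transport map onto its image law. We therefore answer the wider question of when the sampler is optimal at all.

The difficulty is that the hypothesis concerns one map, obtained by integrating over all lower noise levels. Tangential motion at different levels could cancel, and a fixed starting level provides no small parameter.

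| Work | Data law | Conclusion |
|---|---|---|
| Kim–Milman [4] | One-dimensional or radial | The flow map is optimal |
| Khrulkov et al. [5] | Gaussian | Optimal; conjectured more generally |
| Lavenant–Santambrogio [6] | A constructed density | Not optimal |
| Permenter–Yuan [8], Wan et al. [9] | General supports | The denoiser approaches the projection at small noise |
| Fu et al. [1] | Hölder density on a manifold | Projection-centered score approximation |
| This paper | Any positive $C^2$ density on a closed connected manifold | Necessary and sufficient condition, at any one noise level |

**Comparison with prior transport analyses.** In the positive cases of [4, 5], the Jacobians of the velocity field commute along trajectories, so every partial flow is optimal. Kim and Milman [4, Section 6] noted that they could not exclude the Jacobian of the flow losing its symmetry and recovering it in the limit. Example 5.2 shows that this happens for manifold-supported data. The negative results [6, 7] establish the existence of counterexamples. We know of no earlier classification of the manifold-supported laws for which the end-to-end map is optimal.

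**Comparison with small-noise analyses.** The results of [1, 8, 9, 19–22] describe the score as the noise vanishes. They do not determine when the projection is the exact endpoint of the flow. Appendix A discusses the sources of our methods.

### 1.1 Our contributions

(i) *Classification from one noise level.* The sampler is optimal at some noise level if and only if the data are uniform on a manifold with constant principal curvatures (Theorem 5.1). No convexity, symmetry or codimension assumption is made.

(ii) *Exact projection.* For these laws the sampler equals the projection at every level, and DDIM steps of any size leave the projection unchanged (Proposition 4.3).

(iii) *Sharp error in all other cases.* The distance between sampler and projection is asymptotic to an explicit positive multiple of $\sigma^{j+2}$, with $0\le j\le d$ (Theorem 5.3).

**Technical overview.** An optimal map onto a manifold has flat fibers, parallel to the normal spaces. We follow a fiber of the sampler out to a large distance $R$ and measure how it bends. Far from the data the posterior is concentrated even at large noise, so $1/R$ supplies the missing small parameter. The bending terms of orders $R$, $R^{-1}\log R$ and $R^{-1}$ give geometric identities, and a maximum principle solves them.

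## 2 Background

### 2.1 Notation

Write $T_y$ and $N_y$ for the tangent and normal spaces at $y\in M$, and $NM$ for the normal bundle. Let $\mathsf P_y$ be the orthogonal projection onto $T_y$, and let $v^\perp$ be the normal part of $v$.

For $\theta\in N_y$, define $B_\theta e=\mathsf P_y\partial_e\theta$ on $T_y$, using any extension of $\theta$ to a normal field. This symmetric operator is minus the usual shape operator. It equals $I$ for the outward unit normal of the unit sphere.

A *parallel curve* is a piecewise smooth curve $(y_t,\theta_t)$ in $NM$ with $\dot\theta_t=B_{\theta_t}\dot y_t$. These curves define parallel transport, which is a linear isometry between normal spaces. A function $F$ on $NM$ is *parallel* if it is constant along parallel curves. Its horizontal gradient $\nabla^{\rm hor}F\in T_y$ is defined along such curves by
$$\tfrac{d}{dt}F(y_t,\theta_t)=\langle\nabla^{\rm hor}F,\dot y_t\rangle .$$
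Its gradient within $N_y$ is written $\nabla^{\rm ver}F$.

Constants may depend on $M$, on the density, and on points fixed in the argument.

### 2.2 Score-based Generative Models

The variance-preserving process has marginals $X_t=m_tX_0+\sigma_tZ$, where $X_0\sim P_0$ and $Z\sim\mathcal N(0,I_D)$ are independent. Put $\tau=m_t/\sigma_t$, $\sigma=1/\tau$ and $w=x/\sigma_t$. The rescaled marginals are $W_\tau=\tau X_0+Z$, and $\tau=0$ is pure noise. The probability-flow ODE becomes
$$
w'(\tau)=\mu(\tau,w),\qquad 
\mu(\tau,w)=\mathbb E[X_0\mid W_\tau=w]
=\frac{\int z\,e^{\tau\langle w,z\rangle-\tau^2|z|^2/2}\,dP_0(z)}{\int e^{\tau\langle w,z\rangle-\tau^2|z|^2/2}\,dP_0(z)}. \tag{1}
$$
Euler steps for (1) are the DDIM steps of [3].

For compactly supported $P_0$, the field $\mu$ is smooth and bounded, and $\nabla_w\mu=\tau\operatorname{Cov}(X_0\mid W_\tau=w)$. Its flow consists of diffeomorphisms. By the continuity equation, they carry the laws of the $W_\tau$ to one another.

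The derivative $(w/\tau)'=-\tau^{-2}\mathbb E[Z\mid W_\tau=w]$ has expected norm at most $\sqrt D\,\tau^{-2}$. Hence the *sampler*
$$\Psi_{\tau_0}(w(\tau_0))=\lim_{\tau\to\infty}w(\tau)/\tau$$
is defined almost everywhere, and $\Psi_{\tau_0}(W_{\tau_0})\sim P_0$.

**Optimality.** We call $\Psi_\tau$ *optimal* if it minimizes the quadratic transport cost from the law of $W_\tau$ to $P_0$. By Brenier's theorem [17], this means that $\Psi_\tau=\nabla\varphi$ almost everywhere for a convex $\varphi$. Rescaling the input does not affect this property.

**Projection.** Define, almost everywhere,
$$\Pi_\tau(w)=\arg\max_{z\in M}\ \{\langle w,z\rangle-\tau|z|^2/2\}.$$
For $\tau>0$ this is the projection center $\Pi_M(w/\tau)=\Pi_M(x/m_t)$ of [1]. For every $\tau\ge0$ it is the gradient of a convex function, namely the corresponding maximum.

### 2.3 Manifold Hypothesis

The following assumptions hold throughout.

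**Assumption 1.** $M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<D$ and reach $\kappa>0$.

**Assumption 2.** $P_0=p\,\mathrm{vol}_M$, where $p\in C^2(M)$ and $p>0$.

**Definition 2.1.** $M$ has *constant principal curvatures* if the eigenvalues of $B_\theta$ are parallel functions on $NM$. We call $P_0$ *rigid* if this holds and $p$ is constant.

By [11], these manifolds are the compact isoparametric submanifolds and their focal manifolds. They include:

- the spheres and flat product tori used as examples in [1];
- $SO(n)$, connected Stiefel manifolds, and symmetric matrices with a fixed spectrum;
- the inhomogeneous hypersurfaces of spheres constructed in [13].

## 3 Far-Field Analysis on Smooth Manifolds

### 3.1 Projection-Centered Coordinates

For $(y,\theta)\in NM$ and $s\in\mathbb R$, set
$$\phi_{y,\theta,s}(z)=\tfrac s2|z-y|^2-\langle\theta,z-y\rangle,\qquad z\in M.$$
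Let $\mathcal A$ be the set of triples for which $\phi_{y,\theta,s}(z)\ge c|z-y|^2$ on $M$ for some $c>0$. Equivalently, $y$ is the only minimizer and the Hessian $sI+B_\theta$ is positive definite.

The set $\mathcal A$ is open. It is preserved by increasing $s$ and by positive scaling of $(\theta,s)$. It contains $\{|\theta|<\kappa s\}$, by Federer's inequality $|\langle\theta,z-y\rangle|\le|\theta||z-y|^2/(2\kappa)$ [18]. Define
$$Q(y,\theta,s,h)=(2\pi h^2)^{-d/2}\int_M e^{-\phi_{y,\theta,s}(z)/h^2}\,dP_0(z).$$
Up to normalization, $Q(y,\xi,1,\sigma)$ is the de-Gaussianized denominator of [1] at $x/m_t=y+\xi$. We will use $Q$ all the way down to $s=0$.

**Lemma 3.1 (De-Gaussianized denominator).** *If $p\in C^k$ with $2\le k\le\infty$, then $Q$ extends to a positive $C^k$ function on $\mathcal A\times[0,\infty)$, and*
$$Q(y,\theta,s,0)=p(y)\det(sI+B_\theta)^{-1/2}.$$

**Lemma 3.2 (Terminal coordinates).** *There are homeomorphisms $\Theta_\tau$, $\tau\ge0$, from $NM$ onto open subsets of $\mathbb R^D$ such that $\tau\mapsto\Theta_\tau(y,\nu)$ solves (1) and $\Psi_\tau(\Theta_\tau(y,\nu))=y$.*

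Here $\nu$ is the limit of the normalized normal residual along the trajectory.

**Lemma 3.3 (Flat fibers).** *Suppose $\Psi_{\tau_0}=\nabla\varphi$ almost everywhere, with $\varphi$ convex. Let $\psi$ be the restriction to $M$ of the convex conjugate $\varphi^*$. Then $\psi\in C^1(M)$ and*
$$\mathsf P_y\Theta_{\tau_0}(y,\nu)=\nabla\psi(y)\qquad\text{for every }(y,\nu)\in NM.$$

### 3.2 Proof Architecture

We apply Lemma 3.3 with $\nu=R\theta$ and let $R\to\infty$. Put
$$\Omega=\{(y,\theta)\in NM:(y,\theta,0)\in\mathcal A\}.$$
Thus $(y,\theta)\in\Omega$ when $y$ is the unique, nondegenerate maximizer of $\langle\theta,\cdot\rangle$ on $M$. Each fiber $\Omega_y$ is an open convex cone, possibly empty. If $y$ is a point of $M$ farthest from the origin, then $(y,y)\in\Omega$. So $\Omega$ is nonempty.

| Regime | Posterior at the start of the trajectory | Bending of the fiber |
|---|---|---|
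| Inside $\Omega$ | Concentrates near one point | Orders $R^{-1}\log R$ and $R^{-1}$ |
| Just outside $\Omega$ | Split among nearly tied points | Order $R$ |

### 3.3 Unique Maximizer: Laplace Expansion

**Proposition 3.4.** *Suppose $\Psi_{\tau_0}$ is optimal. At every $(y,\theta)\in\Omega$,*
$$\nabla\psi(y)=\tau_0\mathsf P_yy,\qquad \nabla^{\rm hor}\frac{\det B_\theta}{p^2}=0. \tag{2}$$
*If $\tau_0>0$, then also*
$$\int_0^\infty (sI+B_\theta)^{-2}\,\nabla^{\rm hor}\log\det(I+sB_\theta^{-1})\,\frac{ds}{s}=0. \tag{3}$$

### 3.4 Tied Maximizers: Invariance of $\Omega$

Proposition 3.4 only concerns points of $M$ on the boundary of its convex hull. The next result shows that optimality forces it to apply over all of $M$.

**Proposition 3.5.** *Suppose $\Psi_{\tau_0}$ is optimal. Every parallel curve that starts in $\Omega$ stays in $\Omega$.*

## 4 Curvature Rigidity on Smooth Manifolds

**Proposition 4.1 (Necessity).** *If $\Psi_{\tau_0}$ is optimal for some $\tau_0\ge0$, then $P_0$ is rigid.*

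The converse uses the following published structure theorem.

**Theorem 4.2 (Terng [10]; Heintze–Olmos–Thorbergsson [11]; see [12, Chapter 6]).** *Let $M$ have constant principal curvatures. After a translation, $M$ is one leaf of a partition of $\mathbb R^D$ into compact submanifolds with the following properties.*

*(a) The distance to $M$ is constant on each leaf.*

*(b) The polynomials that are constant on leaves separate the leaves, include $|x|^2$, and form an algebra preserved by $\Delta$.*

*(c) For almost every $w$, the normal space $\Sigma$ at $w$ of the leaf through $w$ contains $w$. Every leaf meets $\Sigma$ orthogonally, in exactly one orbit of a finite reflection group $\mathcal W$ acting linearly on $\Sigma$. The point $w$ lies in an open chamber of $\mathcal W$.*

**Proposition 4.3 (Sufficiency).** *If $P_0$ is rigid, then $\Psi_\tau=\Pi_\tau$ almost everywhere for every $\tau\ge0$. For almost every starting point, $\Pi_\tau(w)$ is also unchanged along any sequence of DDIM steps.*

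## 5 Optimal Transport and Exact Projection

**Theorem 5.1 (Main classification).** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$\Psi_\tau$ is optimal for some $\tau\in[0,\infty)$.*
2. *$\Psi_\tau=\Pi_\tau$ almost everywhere for some $\tau\in[0,\infty)$.*
3. *$\Psi_\tau=\Pi_\tau$ almost everywhere for every $\tau\in[0,\infty)$.*
4. *$p$ is constant and $M$ has constant principal curvatures.*

*Proof.* The implication $3\Rightarrow2$ is trivial, and $2\Rightarrow1$ holds because $\Pi_\tau$ is the gradient of a convex function. Propositions 4.1 and 4.3 give $1\Rightarrow4\Rightarrow3$. ∎

The case $\tau=0$ determines when the generator from Gaussian noise is the Brenier map. This decides the hypothesis of [5] for every law satisfying our assumptions. For closed hypersurfaces, it holds only for the uniform law on a round sphere.

**Example 5.2 (Optimality recovered in the limit).** Let $P_0$ be uniform on the real symmetric $3\times3$ matrices with three fixed, distinct eigenvalues. Every $\Psi_\tau$ is optimal. However, the matrices $\nabla_w\mu$ fail to commute along some trajectories, and the flow maps between positive noise levels are not all optimal. Appendix E gives the proof.

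We finally quantify the nonrigid case. On $NM$, put $t_k(y,\nu)=\operatorname{tr}\big((-B_\nu)^k\big)$ and $\mathcal L=\nu\cdot\nabla_\nu-\Delta_\nu$. For $k\ge1$, the operator $k+\mathcal L$ is invertible on polynomials in $\nu$.

- If $p$ is not constant, set $j=0$ and $V=\nabla\log p$.
- Otherwise, let $j$ be the least $k\ge1$ for which $t_k$ is not parallel, and set $V=(j+\mathcal L)^{-1}\nabla^{\rm hor}t_j$.

If $P_0$ is not rigid, Newton's identities give $j\le d$, and $V\not\equiv0$. Let $\|V\|$ be its $L^2$ norm when $y\sim P_0$ and $\nu$ is standard Gaussian in $N_y$.

**Theorem 5.3 (Exact small-noise error).** *If $P_0$ is not rigid, then as $\sigma=1/\tau\to0$,*
$$\big(\mathbb E|\Psi_\tau(W_\tau)-\Pi_\tau(W_\tau)|^2\big)^{1/2}=\Big(\frac{\|V\|}{j+2}+o(1)\Big)\sigma^{j+2}.$$

In particular, an error of $o(\sigma^{d+2})$ forces the error to vanish at every noise level.

## 6 Conclusion

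On a closed connected manifold, the probability-flow sampler is optimal only when it is the projection. This happens exactly for uniform laws on manifolds with constant principal curvatures, and one noise level suffices to detect it.

The results concern the exact score and a positive $C^2$ density. Theorem 5.3 is asymptotic for fixed $M$ and $D$. Open problems include rougher densities, manifolds with boundary, and quantitative lower bounds on the excess transport cost from pure noise.

## Appendix A. Further Discussion of Related Work

**Laplace expansions.** Lemma 3.1 is the standard Laplace method with parameters, applied to an extension of the denominator in [1]. Leading density and curvature terms near $M$ appear in [19–22]. Convergence of probability-flow trajectories for manifold data was proved in [9].

**Heat flow and rigidity.** Magnanini and Sakaguchi [14] derive a curvature identity from short-time heat asymptotics and conclude that a domain is a ball. Savo [23] relates an overdetermined heat problem to isoparametric geometry. Our strategy is related, but their hypotheses hold at all times, whereas ours concerns one integrated map.

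**Borrowed arguments.** The distance argument in Appendix C.2 is Bony's [15]. The differential inclusion there is a rescaled form of the distance flow studied by Lieutier [16]. The immersion $q$ in Appendix D is a classical Combescure transform. The maximum principle there adapts Hilbert's proof of Liebmann's sphere theorem.

## Appendix B. Projection-Centered Coordinates

### B.1 Proof of Lemma 3.1

Let $a=(y,\theta,s)$ vary near a point of $\mathcal A$. The Morse lemma with parameters gives local coordinates $z=\zeta(a,u)$, smooth in $(a,u)$, with $\zeta(a,0)=y$ and $\phi_a(z)=|u|^2/2$.

Take a cutoff $\chi(u)$ supported in these coordinates and equal to one near zero. The corresponding part of $Q$ is
$$(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-|u|^2/2}\,b(a,hu)\,du,\qquad b=\chi\,(p\circ\zeta)\operatorname{Jac}\zeta.$$
The function $b$ is $C^k$ and compactly supported in $u$, so this integral is $C^k$ up to $h=0$. Its value there is $b(a,0)=p(y)\det(sI+B_\theta)^{-1/2}$.

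On the support of $1-\chi$, the phase is bounded below by a positive constant. The remaining part of $Q$ therefore tends to zero with all derivatives as $h\to0$. ∎

### B.2 Proof of Lemma 3.2

*Step 1: rewrite the flow.* Suppose $w=\tau y+\nu$, with $\tau>0$ and $(y,\nu,\tau)\in\mathcal A$. The posterior in (1) is $e^{-\tau\phi_{y,\nu,\tau}}P_0/\mathcal Z$, where $\mathcal Z$ is the normalizing constant.

Along a parallel curve, $\dot\phi=-\langle(\tau I+B_\nu)\dot y,z-y\rangle$. Hence
$$\nabla^{\rm hor}\log\mathcal Z=\tau(\tau I+B_\nu)\mathsf P_y(\mu-y),\qquad \nabla^{\rm ver}\log\mathcal Z=\tau(\mu-y)^\perp. \tag{4}$$
Since $w'=y+(\tau I+B_\nu)y'+(\nu')^\perp$, equation (1) is equivalent to
$$y'=\tau^{-1}(\tau I+B_\nu)^{-2}\nabla^{\rm hor}\log\mathcal Z,\qquad (\nu')^\perp=\tau^{-1}\nabla^{\rm ver}\log\mathcal Z. \tag{5}$$

*Step 2: solve from zero noise.* Up to a factor depending only on $\sigma=1/\tau$, we have $\mathcal Z=Q(y,\sigma\nu,1,\sigma)$. Thus
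$$\frac{dy}{d\sigma}=-\sigma(I+\sigma B_\nu)^{-2}\nabla^{\rm hor}\log Q,\qquad \Big(\frac{d\nu}{d\sigma}\Big)^\perp=-\nabla^{\rm ver}\log Q, \tag{6}$$
with the gradients of $\log Q$ evaluated at $(y,\sigma\nu,1,\sigma)$. By Lemma 3.1, this is a $C^1$ equation on $\{\sigma\ge0,\ \sigma|\nu|<\kappa\}$.

Solve it with initial value $(y,\nu)$ at $\sigma=0$. Extend the resulting trajectory to all $\tau\ge0$ by (1), and call it $\Theta_\tau(y,\nu)$.

On a bounded open subset of $NM$, the solutions of (6) exist up to a common $\sigma_1>0$. There $\Theta_\tau$ is the composition of three open embeddings: the flow of (6), the tubular map $(y,\nu)\mapsto y/\sigma_1+\nu$, and the flow of (1). So $\Theta_\tau$ is an open embedding of $NM$. Finally, $w/\tau=y(\sigma)+\sigma\nu(\sigma)\to y$. ∎

### B.3 Proof of Lemma 3.3

Write $\Theta=\Theta_{\tau_0}$. The sampler is continuous on the open image of $\Theta$, and the graph of $\partial\varphi$ is closed. Hence $y\in\partial\varphi(\Theta(y,\nu))$ for every $(y,\nu)$. Equivalently, $\Theta(y,\nu)\in\partial\varphi^*(y)$. Therefore
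$$\langle\Theta(y,\nu),y'-y\rangle\le\psi(y')-\psi(y)\le\langle\Theta(y',\nu'),y'-y\rangle.$$
Let $(y',\nu')\to(y,\nu)$ and use the continuity of $\Theta$. ∎

### B.4 Far-field coordinates

**Lemma B.1.** *Let $(y,\theta,s_*)\in\mathcal A$ with $s_*\ge0$, and put $\delta_R=R^{-2}\log R$. For large $R$, uniformly in $s\ge\max(s_*,R^{-2})$,*
$$\Theta_{Rs}(y,R\theta)=R\big(s\,y(s)+\theta(s)\big),\qquad (y(s),\theta(s))=(y,\theta)+O(\delta_R),$$
*where $(y(s),\theta(s))\in NM$ solves*
$$\frac{dy}{ds}=\frac{(sI+B_{\theta(s)})^{-2}\nabla^{\rm hor}\log Q}{R^2s},\qquad \Big(\frac{d\theta}{ds}\Big)^\perp=\frac{\nabla^{\rm ver}\log Q}{R^2s(1+s)}. \tag{7}$$
*The gradients are evaluated at $\big(y(s),\frac{\theta(s)}{1+s},\frac s{1+s},h\big)$, with $h^{-2}=R^2s(1+s)$.*

*Proof.* Substituting $\tau=Rs$ and $\nu=R\theta(s)$ in (5) gives (7). The solution tends to $(y,\theta)$ as $s\to\infty$.

While the solution stays in a small compact neighborhood of $(y,\theta)$, the first three arguments of $Q$ stay in a compact subset of $\mathcal A$. Also $h\le1$ and $\|(sI+B_{\theta(s)})^{-1}\|\le C/(1+s)$. The speed is therefore at most $C/(R^2s(1+s))$.

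The integral of this bound over $[R^{-2},\infty)$ is $O(\delta_R)$. So for large $R$ the solution cannot leave the neighborhood. ∎

## Appendix C. Far-Field Analysis

### C.1 Proof of Proposition 3.4

Fix $(y,\theta)\in\Omega$. Write $B=B_\theta$ and
$$g(s)=\nabla^{\rm hor}\big[\log p-\tfrac12\log\det(sI+B_\theta)\big](y,\theta).$$
This function is bounded and Lipschitz on $[0,\infty)$. Set $s_0=\tau_0/R$ if $\tau_0>0$, and $s_0=R^{-2}$ if $\tau_0=0$.

*Step 1: integrate the tangential equation.* Apply Lemma B.1 with $s_*=0$. By Lemma 3.1, the horizontal gradient in (7) equals $g(s)+O(h+\delta_R)$. Moreover,
$$\int_{s_0}^\infty\frac{h+\delta_R}{s(1+s)^2}\,ds\le CR^{-1}s_0^{-1/2}.$$
It follows that
$$y(s_0)-y=-R^{-2}\big(\mathcal I_R+O(R^{-1}s_0^{-1/2})\big),\qquad \mathcal I_R=\int_{s_0}^\infty(sI+B)^{-2}g(s)\,\frac{ds}s.$$

*Step 2: use flatness.* Taylor expansion on $NM$ gives
$$\mathsf P_y\theta(s_0)=B\,\mathsf P_y(y(s_0)-y)+O(\delta_R^2).$$
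Hence
$$\mathsf P_y\big(\Theta_{Rs_0}(y,R\theta)-Rs_0y\big)=R(s_0I+B)\mathsf P_y(y(s_0)-y)+O(R\delta_R^2).$$
When $\tau_0=0$, replacing the time $Rs_0=1/R$ by zero costs $O(1/R)$, because $\mu$ is bounded. Lemma 3.3 now gives
$$R\big(\nabla\psi(y)-\tau_0\mathsf P_yy\big)=-(s_0I+B)\,\mathcal I_R+
\begin{cases}O(R^{-1/2}),&\tau_0>0,\\ O(1),&\tau_0=0.\end{cases} \tag{8}$$

*Step 3: compare orders.* We have $\mathcal I_R=B^{-2}g(0)\log(1/s_0)+O(1)$. The left side of (8) is linear in $R$, so it must vanish. The logarithmic term then forces $g(0)=0$. This proves (2).

If $\tau_0>0$, equation (8) further gives $\mathcal I_R\to0$. Since
$$g(s)=g(s)-g(0)=-\tfrac12\nabla^{\rm hor}\log\det(I+sB_\theta^{-1}),$$
this is (3). ∎

### C.2 Proof of Proposition 3.5

Suppose that a parallel curve $(y_t,\theta_t)$ first leaves $\Omega$ at time $t_1$. By (2), $\det B_{\theta_t}/p(y_t)^2$ is constant up to $t_1$. Hence $B_{\theta_{t_1}}\succ0$.

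*Step 1: reduce to a claim about the boundary.* The map $(y,\theta)\mapsto\theta$ has Jacobian $\det B_\theta$. It therefore has a smooth local inverse $\theta\mapsto(y(\theta),\theta)$ on a ball $\mathcal O\subset\mathbb R^D$ around $\theta_{t_1}$.

After shrinking $\mathcal O$, there are a neighborhood $U\subset M$ of $y_{t_1}$ and $c_0>0$ such that, for all $\theta\in\mathcal O$,
$$\langle\theta,z-y(\theta)\rangle\le-c_0|z-y(\theta)|^2\quad(z\in U),\qquad |z-y(\theta)|\ge c_0\quad(z\in M\setminus U). \tag{9}$$

Let $F=\{\theta\in\mathcal O:(y(\theta),\theta)\notin\Omega\}$. For $t<t_1$ close to $t_1$, put $\delta(t)=\operatorname{dist}(\theta_t,F)>0$. Choose a nearest point $\theta^*\in F$, and set
$$y^*=y(\theta^*),\qquad n=(\theta^*-\theta_t)/\delta(t).$$

We claim that $n\in N_{y^*}$. Granting this, use $\dot\theta_t\in T_{y_t}$ and $|y_t-y^*|\le C\delta(t)$. At almost every $t$ they give
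$$|\delta'(t)|=|\langle n,\dot\theta_t\rangle|\le C\delta(t).$$
Grönwall's inequality then contradicts $\delta(t)\to0$ as $t\uparrow t_1$. It remains to prove the claim.

*Step 2: the tied points lie on a ray.* The open ball of radius $\delta(t)$ around $\theta_t$ is disjoint from $F$. By continuity, $y^*$ maximizes $\langle\theta^*,\cdot\rangle$. Since $\theta^*\in F$, there is another maximizer. By (9), every other maximizer $z$ lies outside $U$.

For such a $z$, the function $\theta\mapsto\langle\theta,z-y(\theta)\rangle$ is nonpositive on the ball. It vanishes at $\theta^*$, where its gradient is $z-y^*$. Thus $z-y^*$ is a positive multiple of $n$. The set $\mathcal T$ of maximizers therefore satisfies
$$\emptyset\ne\mathcal T\setminus\{y^*\}\subset y^*+[c_0,\infty)\,n. \tag{10}$$

*Step 3: move just beyond the tie.* For small $\varepsilon>0$, put $\theta=\theta^*+\varepsilon n$ and $y=y(\theta)$. Fix $z_1\in\mathcal T\setminus\{y^*\}$. Then
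$$\max_{z\in M}\langle\theta,z-y\rangle\le C\varepsilon,\qquad \langle\theta,z_1-y\rangle\ge c_0\varepsilon/2. \tag{11}$$
By (9) and (11), $(y,\theta,K\varepsilon)\in\mathcal A$ for a constant $K$ independent of $\varepsilon$.

On $[0,K\varepsilon]$, define
$$\eta_R(s)=R^{-1}\Theta_{Rs}(y,R\theta)-sy.$$
Lemma B.1 gives $\eta_R(K\varepsilon)\to\theta$. Lemma 3.3 and the boundedness of $\mu$ give $\mathsf P_y\eta_R(0)\to0$. Also, $\eta_R'(s)$ is the mean of $z-y$ under the law proportional to
$$\exp\!\big(R^2s\,[\langle\eta_R(s),z-y\rangle-\tfrac s2|z-y|^2]\big)\,dP_0(z).$$

The curves $\eta_R$ are uniformly Lipschitz, so a subsequence converges uniformly to a curve $\eta$. Put
$$H_s(z)=\langle\eta(s),z-y\rangle-\tfrac s2|z-y|^2.$$
For each $s>0$, the laws above concentrate on the maximizers of $H_s$, since $P_0$ has support $M$. The derivatives $\eta_R'$ converge weakly to $\eta'$, and convex constraints pass to weak limits. Thus
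$$\eta'(s)\in\operatorname{conv}(\arg\max H_s)-y\quad\text{a.e.},\qquad \eta(K\varepsilon)=\theta,\qquad \mathsf P_y\eta(0)=0. \tag{12}$$

*Step 4: let $\varepsilon\to0$.* Uniformly on $[0,K\varepsilon]\times M$, we have $H_s(z)=\langle\theta^*,z-y^*\rangle+O(\varepsilon)$. The maximizers of $H_s$ therefore approach $\mathcal T$. By (10) and (12),
$$\eta'(s)=\ell(s)n+o(1),\qquad \ell(s)\ge0,$$
with a uniform error.

Put $\Lambda=\int_0^{K\varepsilon}\ell(s)\,ds$. Integrating and applying $\mathsf P_y$ gives $\Lambda\,\mathsf P_yn=o(\varepsilon)$.

Suppose $\mathsf P_{y^*}n\ne0$. Then $\Lambda=o(\varepsilon)$, so $\eta(s)=\theta+o(\varepsilon)$ throughout the interval. Fix a small $c_1\in(0,K)$. For $s\le c_1\varepsilon$, equations (9) and (11) give
$$\sup_UH_s\le o(\varepsilon),\qquad H_s(z_1)\ge c_0\varepsilon/4.$$
All maximizers then lie outside $U$, and so they approach $\mathcal T\setminus\{y^*\}$. By (10), $\ell(s)\ge c_0/2$ for almost every $s\le c_1\varepsilon$. This contradicts $\Lambda=o(\varepsilon)$ and proves the claim. ∎

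## Appendix D. Curvature Rigidity: Proof of Proposition 4.1

By Proposition 3.5 and connectedness, every $\Omega_y$ is nonempty, and parallel transport maps these cones onto one another. Thus $\det B_\theta/p^2$ is parallel on $\Omega$. It is a polynomial in $\theta$, so it is parallel on all of $NM$.

*Step 1: if $\tau_0=0$, then $p$ is constant.* In this case (2) makes $\psi$ constant. For almost every $w$, the point $\Psi_0(w)\in M$ maximizes $\langle w,z\rangle-\varphi^*(z)$. Hence $\Psi_0=\Pi_0$.

For almost every $w$ this maximizer is unique, and by Sard's theorem it is nondegenerate. So $(y,\theta)\mapsto\theta$ maps $\Omega$ injectively onto a set of full measure. Since $\Pi_0(Z)\sim P_0$, a change of variables gives, almost everywhere,
$$p(y)=(2\pi)^{-D/2}\int_{\Omega_y}e^{-|\theta|^2/2}\det B_\theta\,d\theta=c\,p(y)^2.$$
Here $c$ is independent of $y$ by parallel invariance. Thus $p$ is constant, and $\det B_\theta$ is parallel.

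*Step 2: construct a second immersion.* Now let $\tau_0\ge0$ be arbitrary. Define
$$q(y)=\int_{\Omega_y}\theta\,e^{-|\theta|^2}\,d\theta\in\Omega_y.$$
This normal field is invariant under parallel transport. It is therefore smooth, with $dq=B_q\,dy$. Since $B_q\succ0$, the map $q:M\to\mathbb R^D$ is an immersion. It has the same tangent spaces, normal spaces and parallel curves as $M$.

For the rest of the proof, use the metric and Levi-Civita connection induced by $q$. Identify tangent vectors with their images under $dq$, and differentiate functions of $\theta$ along parallel curves. Put
$$S=B_q^{-1},\qquad \bar B_\theta=B_\theta S.$$

Since $dy=S\,dq$, equality of mixed derivatives of $y$ shows that $\nabla S$ is a fully symmetric 3-tensor. The operators $\bar B_\theta$ are the shape operators of $q$, with our sign convention. They are symmetric, so $S$ commutes with every $B_\theta$ and every $\bar B_\theta$. Finally,
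$$\det(\lambda I+\bar B_\theta)=\det B_{\lambda q+\theta}/\det B_q$$
is parallel. Hence $\bar B_\theta$ has constant spectrum along parallel curves.

*Step 3: split into eigenspaces.* Fix $y_0$, and choose $\theta\in\Omega_{y_0}$ for which $\bar B_\theta$ has as many distinct eigenvalues as possible.

Let $G$ be the closure of the group of parallel transports around loops at $y_0$. This compact group preserves the open convex cone $\Omega_{y_0}$ and the spectra of the operators $\bar B$. Let $\mathcal H\subset\Omega$ consist of all parallel translates of the orbit $G\theta$. The set $\mathcal H$ is compact, and the translates of any one of its points are dense in it.

On $\mathcal H$, write $\bar B=\bar B_\theta$. It has constant eigenvalues $\lambda_k>0$, and $S$ preserves its eigenspaces $E_k$. We need three facts.

**(a)** *Every 2-plane in $E_k$ has positive sectional curvature.*

For each normal vector $\eta$, the compression of $\bar B_\eta$ to $E_k$ is scalar. Otherwise a small perturbation $\theta+\varepsilon\eta$ would split an eigenvalue, contradicting the choice of $\theta$. The second fundamental form of $q$ on $E_k$ is therefore $\langle X,Y\rangle n_k$ for a normal vector $n_k$. This vector is nonzero because $\bar B_q=I$. The Gauss equation gives sectional curvature $|n_k|^2$.

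**(b)** *Along a geodesic with initial velocity in $E_k$, the space $E_k$ is parallel.*

The tensor $T=\nabla\bar B$ is fully symmetric by the Codazzi equation. Constancy of $\lambda_k$ gives
$$T(X,Y,\cdot)=0\qquad(X,Y\in E_k). \tag{13}$$
Let $X$ be the velocity of the geodesic. By (13), the derivative $T(X,X,\cdot)$ of $(\bar B-\lambda_k)X$ is $O(|(\bar B-\lambda_k)X|)$. So $X$ stays in $E_k$. The same argument then applies to $(\bar B-\lambda_k)Y$ for any parallel field $Y$ starting in $E_k$.

**(c)** *If $X,Y\in E_k$ and $Z\perp E_k$, then $(\nabla_ZS)(X,Y)=0$.*

We may take $Z\in E_l$ with $l\ne k$. Differentiate $\bar BS=S\bar B$ in the direction $X$, and evaluate on $(Y,Z)$. By (13), this gives
$$(\lambda_k-\lambda_l)(\nabla_XS)(Y,Z)=0.$$
The symmetry of $\nabla S$ proves (c).

*Step 4: obtain one equation on each eigenspace.* Fix $k$. Write $S_k=S|_{E_k}$ and $v_r=\nabla\log\det(S_k+rI)$. The derivative of the projection onto $E_k$ has zero diagonal blocks, so
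$$\langle v_r,X\rangle=\operatorname{tr}_{E_k}\big((S+rI)^{-1}\nabla_XS\big).$$
By (c), $v_r\in E_k$. We claim that, on $\mathcal H$,
$$\int_{[0,\infty)}(S_k+rI)^{-2}v_r\,\omega(dr)=0, \tag{14}$$
where $\omega$ is the unit mass at zero if $\tau_0=0$, and $\omega(dr)=r\,dr$ if $\tau_0>0$.

If $\tau_0=0$, Step 1 shows that $\det S$ is constant. The $E_k$ component of $\nabla\log\det S=0$ is $v_0=0$.

If $\tau_0>0$, use (3). Passing to the new metric multiplies gradients by $S$, which commutes with $B_\theta$. So (3) also holds with the new gradient. On $E_l$ we have $B_\theta^{-1}=S_l/\lambda_l$. By (c), the $E_k$ component of $\nabla\log\det(I+sB_\theta^{-1})$ is $v_r$ with $r=\lambda_k/s$. On $E_k$,
$$(sI+B_\theta)^{-2}=\lambda_k^{-2}r^2S_k^2(S_k+rI)^{-2}.$$
Changing variables and cancelling $\lambda_k^{-2}S_k^2$ gives (14).

*Step 5: apply the maximum principle.* Let $\rho$ be the maximum over $\mathcal H$ of the largest eigenvalue of $S_k$. At a maximizing point, choose an orthonormal eigenbasis $e_1,\dots,e_m$ of $S_k$, with eigenvalues $\rho=\rho_1\ge\dots\ge\rho_m>0$. Semicolons denote covariant derivatives.

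By (b), $S(e_1,e_1)\le\rho$ along the geodesic in direction $e_i$, with $e_1$ extended in parallel. Hence
$$S_{11;i}=0,\qquad S_{11;ii}\le0.$$
The symmetry of $\nabla S$, the Ricci identity and (a) give
$$S_{ii;11}=S_{11;ii}+|n_k|^2(\rho_i-\rho)\le|n_k|^2(\rho_i-\rho). \tag{15}$$

Pair (14) with $e_1$ and differentiate along the geodesic in direction $e_1$. At the maximizing point, $(\nabla_{e_1}S_k)e_1=0$, because $S_{1i;1}=S_{11;i}=0$. So the derivative of $(S_k+rI)^{-2}e_1$ vanishes there. We obtain
$$\int\frac1{(\rho+r)^2}\left[\sum_i\frac{S_{ii;11}}{\rho_i+r}-\sum_{i,l}\frac{S_{il;1}^2}{(\rho_i+r)(\rho_l+r)}\right]\omega(dr)=0.$$
Differentiation under the integral is justified by the bound $O((1+r)^{-3})$. By (15), every term is nonpositive, and equality forces $\rho_i=\rho$ for all $i$.

*Step 6: propagate the equality.* Put $f=m\rho-\operatorname{tr}S_k$ on $\mathcal H$. Then $\|S_k-\rho I\|\le f$, and $f$ vanishes at the point just found. By (c) and the boundedness of $\nabla S$,
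$$(S_k+rI)^{-2}v_r=-(\rho+r)^{-3}\nabla f+O\big(f\,(1+r)^{-4}\big).$$
Equation (14) gives $|\nabla f|\le Cf$. By Grönwall's inequality, $f$ vanishes along every parallel curve from that point. By density, it vanishes on $\mathcal H$.

This holds for each $k$, so $S$ has constant spectrum on $M$. Now take any parallel curve $(y_t,\eta_t)$. The operator $B_{\eta_t}=\bar B_{\eta_t}S^{-1}$ is a product of commuting symmetric operators with constant spectra. Its eigenvalues vary continuously in a finite set, so they are constant.

Thus $M$ has constant principal curvatures. Finally, $p^2$ is a constant multiple of $\det B_q$, so $p$ is constant. ∎

## Appendix E. Exact Projection

### E.1 Proof of Proposition 4.3

Translating $M$ by $a$ translates trajectories by $\tau a$. We may therefore use the origin of Theorem 4.2. Let $u_\sigma$ be the density of $X_0+\sigma Z$.

*Step 1: $u_\sigma$ is constant on leaves.* Let $\mathcal F$ be the span of the functions $P(x)e^{-l|x|^2}$, where $l\ge1$ is an integer and $P$ is a polynomial constant on leaves. This is an algebra. It is preserved by $\Delta$, by Theorem 4.2(b) and the identity
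$$2\langle\nabla P,\nabla P'\rangle=\Delta(PP')-P\Delta P'-P'\Delta P.$$

For $f\in\mathcal F$, the Fourier formula shows that $e^{t\Delta}f(x)$ is analytic in $t$ on a neighborhood of $[0,\infty)$. Its Taylor coefficients at zero are $\Delta^kf(x)/k!$. So $e^{t\Delta}f$ is constant on leaves.

By Stone–Weierstrass, the same holds for every compactly supported continuous $f$ that is constant on leaves. Apply this to $(\varepsilon-\operatorname{dist}(x,M))_+$, normalized to have integral one. As $\varepsilon\to0$, these densities converge weakly to the uniform law $P_0$. Hence $u_\sigma$ is constant on leaves.

*Step 2: the flow preserves chambers.* Let $w$, $\Sigma$ and $\mathcal W$ be as in Theorem 4.2(c), and let $\mathcal C$ be the open chamber containing $w$. Tweedie's formula gives
$$\mu(\tau,w)=\sigma w+\sigma^2\nabla\log u_\sigma(\sigma w).$$
By Step 1, $\mu(\tau,\cdot)$ maps $\Sigma$ to itself and commutes there with $\mathcal W$. This extends to $\tau=0$ by continuity.

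The flow therefore preserves $\Sigma$ and each reflecting hyperplane, and hence the cone $\mathcal C$. The orbit $M\cap\Sigma$ has exactly one point $y_{\mathcal C}$ in $\overline{\mathcal C}$. It follows that $\Psi_\tau(w)=y_{\mathcal C}$ for almost every $w$.

*Step 3: identify the endpoint.* By Theorem 4.2(b), $M$ lies on a sphere centered at zero. For every $\tau$, the maximizers defining $\Pi_\tau(w)$ are therefore the points of $M$ nearest to $w$.

Let $z$ be one of them. By Theorem 4.2(a), $w$ minimizes $|\cdot-z|$ on its own leaf. Hence $w-z\in\Sigma$, and $z\in M\cap\Sigma$. If $z\notin\overline{\mathcal C}$, reflecting $z$ in a wall separating it from $w$ would give a closer point of $M$. Thus $z=y_{\mathcal C}$.

*Step 4: DDIM steps.* The map $\mu(\tau,\cdot)$ is monotone, because its Jacobian is positive semidefinite. Comparing $w\in\mathcal C$ with its reflection in each wall gives $\mu(\tau,w)\in\overline{\mathcal C}$. So every Euler step $w\mapsto w+(\tau'-\tau)\mu(\tau,w)$ with $\tau'>\tau$ stays in $\mathcal C$. ∎

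### E.2 Proof of Example 5.2

At a diagonal matrix $y\in M$, the normal space $\Sigma$ consists of the diagonal matrices. The eigenvalues of $B_\xi$ are $\langle\alpha,\xi\rangle/\langle\alpha,y\rangle$, where $\alpha$ ranges over $e_1-e_2$, $e_1-e_3$ and $e_2-e_3$. Conjugating $(y,\xi)$ by a path of rotations gives a parallel curve. Hence $P_0$ is rigid.

Choose $\theta\in\Sigma$ for which these three ratios are distinct. Since $\mu$ maps $\Sigma$ to itself, equations (4) and (5) show that the trajectory $\Theta_\tau(y,R\theta)$ stays in $\Sigma$, with base point $y$. By (4),
$$\nabla_w\mu|_\Sigma=\sigma^3\nabla_\xi^2\log Q(y,\xi,1,\sigma),\qquad \xi=\sigma w-y.$$
Take $\tau=Rs$ with $s>|\theta|/\kappa$ fixed, and let $R\to\infty$. Lemmas 3.1 and B.1 give
$$\sigma^{-3}\nabla_w\mu|_\Sigma\longrightarrow\frac12\sum_\alpha\frac{\alpha\alpha^{\mathsf T}}{\langle\alpha,y+\theta/s\rangle^2}.$$
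The three coefficients are linearly independent functions of $s$. Commutation along every trajectory would therefore force the matrices $\alpha\alpha^{\mathsf T}$ to commute. They do not, since the vectors $\alpha$ are neither parallel nor orthogonal.

Finally, suppose all flow maps between positive noise levels were optimal. Their Jacobians $Y_{b,a}$, from time $a$ to time $b$, would be symmetric. The relation $Y_{c,a}=Y_{c,b}Y_{b,a}$ would make $Y_{\cdot,a}$ a commuting family. Its logarithmic derivatives $\nabla_w\mu$ would then commute, a contradiction. ∎

## Appendix F. Small-Noise Error: Proof of Theorem 5.3

In the reach tube, write $x=y+\xi$, $J=\det(I+B_\xi)$ and $\bar Q(x,\sigma)=Q(y,\xi,1,\sigma)$. Lebesgue measure is $J\,d\xi\,d\mathrm{vol}_M(y)$, and
$$u_\sigma(x)=(2\pi\sigma^2)^{-(D-d)/2}e^{-|\xi|^2/(2\sigma^2)}\,\bar Q(x,\sigma).$$

*Step 1: find the first nonparallel coefficient.* We show that, for $\sigma\le1$ and $\sigma|\nu|\le3\kappa/4$,
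$$\nabla^{\rm hor}\log\bar Q(y+\sigma\nu,\sigma)=\sigma^jV(y,\nu)+O\big(\sigma^{j+1}(1+|\nu|)^{j+1}\big). \tag{16}$$
For $j=0$ this follows from Lemma 3.1.

For $j\ge1$, the density is constant, so $\bar Q$ is smooth up to $\sigma=0$. It has a Taylor expansion
$$\bar Q(y+\sigma\nu,\sigma)\sim\sum_{k\ge0}\sigma^kF_k(y,\nu),$$
where $F_0=p$ and each $F_k$ is a polynomial in $\nu$. The heat equation $\partial_\sigma u_\sigma=\sigma\Delta u_\sigma$ becomes
$$
\sigma\partial_\sigma\bar Q+2\xi\cdot\nabla_\xi\bar Q+(\xi\cdot\nabla_\xi\log J)\bar Q
=\sigma^2\big[\Delta_\xi\bar Q+\nabla_\xi\log J\cdot\nabla_\xi\bar Q+\operatorname{div}(\mathsf P_y\nabla_x\bar Q)\big].
$$

Suppose $F_0,\dots,F_{k-1}$ are parallel. Then the field $\mathsf P_y\nabla_x\bar Q=(I+B_\xi)^{-1}\nabla^{\rm hor}\bar Q$ vanishes to order $k$ in $(\xi,\sigma)$. Its divergence, multiplied by $\sigma^2$, vanishes to order $k+1$. Using $\log J=-\sum_{l\ge1}t_l(y,\xi)/l$, the terms of order $k$ give
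$$(k+\mathcal L)F_k=\sum_{l=1}^k\Big(t_lF_{k-l}-\frac1l\nabla_\nu t_l\cdot\nabla_\nu F_{k-l}\Big).$$

These operations commute with isometries of the normal spaces. By induction, $F_k$ is parallel for $k<j$, and so is $F_j-p\,(j+\mathcal L)^{-1}t_j$. Taylor's theorem now gives (16).

*Step 2: integrate the flow.* Start at $x=y+\sigma\nu$, with $\sigma$ small and $\sigma|\nu|\le\kappa/2$. Solve (6) down to zero noise. The pair $(y,\nu)$ moves by $O(\sigma)$, so the solution stays in the range of (16). Integration yields
$$\Psi_{1/\sigma}(x/\sigma)-y=\frac{\sigma^{j+2}}{j+2}V(y,\nu)+O\big(\sigma^{j+3}(1+|\nu|)^{j+1}\big).$$

*Step 3: take expectations.* On this half-reach tube, the law of $(y,\nu)$ has density $J\bar Q$ with respect to volume on $M$ and standard Gaussian measure on $N_y$. This density is bounded and tends pointwise to $p(y)$. Dominated convergence gives the stated constant.

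The complement of the tube has probability at most $\Pr(\sigma|Z|>\kappa/2)$, and the error there is at most $\operatorname{diam}M$. Its contribution is smaller than every power of $\sigma$. ∎
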